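\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{A Short Proof of Decorrelation for\\ Monomial Gamma Slice Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhang, Wang, Chen, Henao, Fan and Carin that the one-step autocorrelation of the Monomial Gamma slice sampler vanishes as its parameter grows.
The Cauchy--Schwarz and Jensen inequalities, each used once, bound the transition density from below, and Fatou's lemma finishes the argument.
The original smoothness assumption is not needed, and the proof applies in every dimension to every test function of finite variance.
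The same lower bound also gives an explicit rate, whose order is attained by the exponential distribution.
\end{abstract}

\section{Introduction}

Many Markov Chain Monte Carlo (MCMC) methods move through a target density $p(x)\propto e^{-U(x)}$ with the help of an auxiliary variable.
This variable is a momentum in Hamiltonian Monte Carlo (HMC) \cite{duane}, and a height under the graph of the density in slice sampling \cite{neal}.
Zhang \emph{et al.}\ \cite{zhang} related the two methods through the Monomial Gamma slice sampler (MG-SS), a family indexed by a parameter $a>0$.
Their main result, Theorem~1 of \cite{zhang}, concerns univariate targets for which $e^{-U}$ is integrable and $U$ has a bounded third derivative.
It states that the correlation between consecutive samples tends to zero as $a\to\infty$.

Later work adapted this family to stochastic gradients \cite{sgmgt} and studied how the choice of kinetic energy affects the stability of HMC \cite{livingstone}.
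For the standard slice sampler, which is the case $a=1$, convergence bounds and spectral gap estimates are available \cite{roberts,natarovskii}.
We know of no later proof of the limit $a\to\infty$.
The original proof appears in the supplement to \cite{zhang}; we did not have access to that proof, and so make no step-by-step comparison with it.

In this paper we prove the theorem without any regularity of $U$.
A direct approach would study the mean of the next sample given the slice.
This mean is a ratio of two integrals, which must be controlled as the slice and $a$ vary together.
We estimate neither integral.
Since the autocorrelation is non-negative, it is enough to bound the expected squared jump from below, and hence to bound the transition density from below.
For that bound, the only fact needed about the marginal density of the auxiliary variable is that it integrates to one.

The tools are classical, and we derive what we need from them.
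The covariance identity that gives non-negativity is from Liu, Wong and Kong \cite{liu}, and non-negativity for MG-SS is already stated in \cite{zhang}.
Studying autocorrelation through squared jumps is standard; see, \emph{e.g.}, \cite{pasarica,fill}.
Our lower bound passes through the Bhattacharyya coefficient, or Hellinger affinity \cite{bhattacharyya}.
The closest arguments we know use this coefficient to bound Bayes risks from below \cite{weiss,chen}.
Our contribution is to apply it pointwise to the MG-SS transition density, where it reduces the theorem to the limit $(1+\Delta/a)^{a}\to e^{\Delta}$.

\section{Formulating MG-SS via the Hamiltonian}
\label{sec:setup}

\subsection{Revisiting the Sampler}

Let $U:\mathbb{R}^D\to\mathbb{R}\cup\{+\infty\}$ be measurable, set $f=e^{-U}$, and suppose that $Z_1\triangleq\int f(x)\,dx$ is positive and finite.
The target density is $p=f/Z_1$.
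As we are interested in large $a$, we take $a\geq1$ throughout.
From the state $x_t$, MG-SS draws $y_t$ and then $x_{t+1}$ according to
\begin{align}
p(y_t|x_t)&=\frac{[\log f(x_t)-\log y_t]^{a-1}}{\Gamma(a)f(x_t)}\,, && 0<y_t<f(x_t)\,, \label{eq:ss1}\\
p(x_{t+1}|y_t)&\propto[\log f(x_{t+1})-\log y_t]^{a-1}\,, && f(x_{t+1})>y_t\,. \label{eq:ss2}
\end{align}
These are the two steps of the analytic sampler of \cite{zhang}.\footnote{We correct two misprints in \cite{zhang}. Equations (7) and (8) there show the exponent $1-a$, whereas Algorithm~1 there and the constant $\Gamma(a)$ both require $a-1$. The formula ending Theorem~1 there shows $a\to0$, whereas its wording has $a\to\infty$.}

\subsection{Reformulating the Two Steps}

Let $g(s)=s^{a-1}e^{-s}/\Gamma(a)$ for $s>0$, and $g(s)=0$ otherwise.
This is the $\text{Gamma}(a,1)$ density, which has mean $a$.
Following \cite{zhang}, call $H_t=-\log y_t$ the \emph{Hamiltonian}.
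Changing variables in \eqref{eq:ss1}, the density of $H_t$ given $x_t=x$, and its marginal density when $x_t\sim p$, are respectively
\[
k_x(H)\triangleq g(H-U(x))\,,\qquad q(H)\triangleq\int p(x)k_x(H)\,dx\,.
\]
The product $p(x)k_x(H)$ equals $e^{-H}[H-U(x)]^{a-1}/[Z_1\Gamma(a)]$ when $U(x)<H$, and is zero otherwise.
Hence \eqref{eq:ss2} draws $x_{t+1}$ from the density $x'\mapsto p(x')k_{x'}(H_t)/q(H_t)$.
By Bayes' rule, this is also the conditional density of $x_t$ given $H_t$.
Thus, when $x_t\sim p$, the samples $x_t$ and $x_{t+1}$ are \emph{independent and identically distributed given $H_t$}.
Each has marginal density $p$, and their joint density is
\begin{align}\label{eq:joint}
p(x)\,p(x')\,r_a(x,x')\,,\qquad\text{where}\quad r_a(x,x')\triangleq\int_{q>0}\frac{k_x(H)\,k_{x'}(H)}{q(H)}\,dH\,.
\end{align}

Note that $q\leq\sup g<\infty$.
We consider only states with $\essinf U\leq U(x)<\infty$, which discards a set of probability zero.
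For such a state, $k_x(H)>0$ implies that $\{U<H\}$ has positive measure, and so $q(H)>0$.
In other words, $k_x$ vanishes outside $\{q>0\}$.

\section{Theoretical analysis}
\label{sec:theory}

We state the theorem and two by-products of its proof.
Complete proofs are in the Appendix, and rely only on Section~\ref{sec:setup}.

\medskip\noindent
\textbf{One-step autocorrelation} ~ Let $\phi$ be a real function with $0<\Var_p(\phi)<\infty$.
For the stationary chain, define
\[
\rho_\phi(1)\triangleq\Cov\big(\phi(x_t),\phi(x_{t+1})\big)\big/\Var_p(\phi)\,.
\]
Taking $D=1$ and $\phi(x)=x$ gives the quantity $\rho_x(1)=[\E x_tx_{t+1}-(\E x)^2]/\Var(x)$ of \cite{zhang}.
There, as here, finite variance is needed for the autocorrelation to be defined.

\begin{theorem}\label{th:main}
For every measurable $U$ with $0<\int e^{-U}<\infty$, and every $\phi$ with $0<\Var_p(\phi)<\infty$, MG-SS satisfies $\lim_{a\to\infty}\rho_\phi(1)=0$.
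In particular, $\lim_{a\to\infty}\rho_x(1)=0$ for every univariate target for which $\rho_x(1)$ is defined.
\end{theorem}

This contains Theorem~1 of \cite{zhang}.
It also covers the Gamma target and the bimodal potential $U(x)=x^4-2x^2$ from the experiments of that paper, where the third derivative is unbounded.

\medskip\noindent
\textbf{Rate of decay} ~ The proof gives a bound for each fixed $a$.

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{th:main}, let $x,x'$ be independent draws from $p$, and let $\Delta=|U(x)-U(x')|$. For all $a\geq1$,
\[
0\leq\rho_\phi(1)\leq\frac{\E\big[(\phi(x)-\phi(x'))^2\,(2\Delta+\Delta^2)\big]}{4a\,\Var_p(\phi)}\,.
\]
\end{corollary}

The numerator is finite whenever $\E_p[(1+\phi^2)(1+U^2)]<\infty$.
The rate $\mathcal{O}(a^{-1})$, reported in \cite{zhang} for the potentials $x^\omega/\theta$ on $x\geq0$, therefore holds under this moment condition alone.

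\medskip\noindent
\textbf{Targets without a variance} ~ The Cauchy distribution satisfies the stated hypotheses of \cite{zhang}, but its $\rho_x(1)$ is undefined.
Theorem~\ref{th:main} still applies to its bounded test functions, and the following statement needs no moments.

\begin{corollary}\label{cor:tv}
For every target in Section~\ref{sec:setup} and $p$-almost every $x$, the law of $x_{t+1}$ given $x_t=x$ converges to $p$ in total variation as $a\to\infty$.
\end{corollary}

\noindent
\textbf{Case study} ~ Take $U(x)=x$ on $x\geq0$, and $\phi(x)=x$.
Then $\Delta=|x-x'|$ is standard exponential, and Corollary~\ref{cor:rate} gives $\rho_x(1)\leq(2\cdot3!+4!)/(4a)=9/a$.
The exact value, found in \cite{zhang}, is $1/(a+1)$.
Indeed, $H_t\sim\text{Gamma}(a+1,1)$ and $\E[x_t|H_t]=H_t/(a+1)$, whose variance is $1/(a+1)$.
The order $a^{-1}$ in Corollary~\ref{cor:rate} thus cannot be improved in general.

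\section{Conclusion}

We derived the decorrelation of MG-SS from a pointwise lower bound on its transition density.
The bound expresses the fact that a fixed shift of a $\text{Gamma}(a,1)$ variable becomes undetectable as $a$ grows.
It involves the potential only through the difference of two of its values, which is why smoothness and dimension play no role.
Like the original theorem, our results concern the exact sampler, and do not address the integration error of its HMC implementation.

\appendix

\section{Proof of Theorem~\ref{th:main}}

Fix two states $x,x'$ and let $\Delta=|U(x)-U(x')|$. Then
\begin{align}
r_a(x,x')
&\geq\left(\int\sqrt{k_x(H)\,k_{x'}(H)}\,dH\right)^{2}\notag\\
&=e^{-\Delta}\left(\int_0^\infty\Big(1+\frac{\Delta}{s}\Big)^{\frac{a-1}{2}}g(s)\,ds\right)^{2}
\;\geq\; e^{-\Delta}\Big(1+\frac{\Delta}{a}\Big)^{a-1}. \label{eq:key}
\end{align}
The first step is the Cauchy--Schwarz inequality, using \eqref{eq:joint} and $\int q=1$.
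The second substitutes $s=H-\max\{U(x),U(x')\}$ and uses $g(s+\Delta)=e^{-\Delta}(1+\Delta/s)^{a-1}g(s)$.
The third is Jensen's inequality: $g$ has mean $a$, and $(1+\Delta/s)^{(a-1)/2}$ is convex in $s$, because its logarithm has second derivative $\frac{a-1}{2}[s^{-2}-(s+\Delta)^{-2}]\geq0$.
The right side of \eqref{eq:key} tends to $1$, so $\liminf_{a\to\infty}r_a(x,x')\geq1$.

Scale $\phi$ so that $\Var_p(\phi)=1$. By \eqref{eq:joint},
\begin{align}
1-\rho_\phi(1)&=\tfrac12\,\E\big[(\phi(x_t)-\phi(x_{t+1}))^2\big]\notag\\
&=\tfrac12\iint[\phi(x)-\phi(x')]^2\,r_a(x,x')\,p(x)p(x')\,dx\,dx'\,. \label{eq:jump}
\end{align}
With $1$ in place of $r_a$, the last expression equals $\Var_p(\phi)=1$.
Fatou's lemma, along any sequence $a\to\infty$, therefore gives $\limsup\rho_\phi(1)\leq0$.
On the other hand, $x_t$ and $x_{t+1}$ are independent and identically distributed given $H_t$, so $\rho_\phi(1)=\Var(\E[\phi(x_t)|H_t])\geq0$.
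Hence $\rho_\phi(1)\to0$. \hfill\BlackBox

\section{Proofs of the corollaries}

\textbf{Corollary~\ref{cor:rate}} ~ By \eqref{eq:key}, the inequality $1-e^{-v}\leq v$, and the inequality $\log(1+u)\geq u-u^2/2$ for $u\geq0$,
\[
1-r_a(x,x')\leq\Delta-(a-1)\log\Big(1+\frac{\Delta}{a}\Big)\leq\frac{2\Delta+\Delta^2}{2a}\,.
\]
When $\Var_p(\phi)=1$, equation \eqref{eq:jump} reads $\rho_\phi(1)=\frac12\E[(\phi(x)-\phi(x'))^2(1-r_a(x,x'))]$ for independent $x,x'\sim p$.
Inserting the bound and rescaling $\phi$ gives the upper estimate. Non-negativity was shown above. \hfill\BlackBox

\medskip\noindent
\textbf{Corollary~\ref{cor:tv}} ~ Given $x_t=x$, the next sample has density $r_a(x,x')p(x')$.
Its total variation distance from $p$ is $\int\max\{1-r_a(x,x'),0\}\,p(x')\,dx'$.
The maximum lies in $[0,1]$ and tends to zero pointwise by \eqref{eq:key}, so the integral tends to zero by bounded convergence. \hfill\BlackBox

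\end{document}
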